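# UNIMODULAR TRIANGULATIONS OF THE p-MEDIAN POLYTOPE WHEN ODD CYCLE INEQUALITIES SUFFICE FOR ALL p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the standard relaxation and the odd cycle inequalities describe the p-median and facility location polytopes of a restricted Y-graph. We show that on every directed graph for which this system describes the p-median polytope for all p, these polytopes have regular unimodular triangulations. Integrality and the existence of such a triangulation persist under integer quotas on a laminar family of node sets, each joined to the rest of the graph by at most one arc. For the facility location polytope we obtain such a triangulation whenever no subdivision of $K_4$ in an associated bipartite graph contains a cycle of length 2 modulo 4. This covers the restricted Y-graphs, and also graphs for which the odd cycle inequalities do not suffice.

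*Key words and phrases.* p-median polytope, facility location, odd cycle inequalities, unimodular triangulation, integer decomposition.

## 1. Introduction

Let $G=(V,A)$ be a directed graph without loops or parallel arcs; opposite arcs are allowed. In the *uncapacitated facility location problem* one opens some nodes, the *centers*, and assigns every other node along an arc to a center, at minimum cost. In the *p-median problem* the number of centers is prescribed. Put $y(v)=1$ if $v$ is a center, and $x(u,v)=1$ if $u$ is assigned to $v$. Write $\delta^+(u)$ for the set of arcs leaving $u$, and $x(S)$ for the sum of $x$ over $S$. The solutions with $p$ centers satisfy

$$
\begin{aligned}
&(1)\quad y(V)=p,\\
&(2)\quad x(\delta^+(u))=1-y(u) &&\forall u\in V,\\
&(3)\quad x(u,v)\le y(v) &&\forall (u,v)\in A,\\
&(4)\quad 0\le y(v)\le 1 &&\forall v\in V,\\
&(5)\quad x(u,v)\ge 0 &&\forall (u,v)\in A,\\
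&(6)\quad x(A(C))\le (|A(C)|-1)/2 &&\text{for each odd directed cycle } C.
\end{aligned}
$$

As in [3], $PC_p(G)$ is the polytope (1)–(6) and $PC(G)$ is the polytope (2)–(6). The convex hulls of their integer points are $pMP(G)$ and $UFLP(G)$.

A node $u$ is *pendent* if $\delta^+(u)=\emptyset$. We use Y-graphs in the form given by [3, Remark 2]: there are no opposite arcs, a non-pendent node has at most two entering arcs, and if it has two, then all arcs leaving it end at pendent nodes. A *Y-cycle* is a cycle, not necessarily directed, that avoids the pendent nodes. It is *odd* if its arcs have an odd number of distinct tails. A Y-graph is *restricted* if all its odd Y-cycles are directed. Extending their work on Y-free graphs [2], Baïou and Barahona obtained the following.

**Theorem 1** ([3, Theorems 9 and 13]). *For a restricted Y-graph $G$, the polytope $PC(G)$ and all the polytopes $PC_p(G)$ are integral.*

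Later work enlarged the class of graphs. The same authors characterized the directed graphs for which (1)–(5) is integral for all $p$ [5], and the graphs without opposite arcs for which (1)–(6) is integral for all $p$ [6]. Integrality of the facility location relaxation is treated in [4]. Stauffer [16] derived the Y-free case from matching theory. Baïou, Barahona and Correa [7] determined when equation (1) preserves integrality in the prize-collecting version.

Here we strengthen the conclusion. A triangulation with integer vertices is *unimodular* if every integer point in the affine hull of a simplex is an integer affine combination of the vertices of that simplex. It is *regular* if it is the projection of the upper faces of a lifted polytope. If $R$ has a unimodular triangulation, then $R$ is integral, and every integer point of $kR$ is a sum of $k$ integer points of $R$. The latter is the *integer decomposition property*. Moreover, the summands can be taken from one simplex. Thus integer frequencies for $k$ periods that satisfy the linear system on average can be realized exactly, using at most $\dim R+1$ different solutions. We regard the empty polytope as having all these properties.

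We also allow more constraints. A *region* is a set $W\subseteq V$ such that at most one arc with a non-pendent head has exactly one end in $W$. Given a laminar family $\mathcal W$ of regions and integers $l_W,u_W$, the *quotas* are

$$(7)\quad l_W\le y(W)\le u_W\qquad\forall W\in\mathcal W.$$

Our main result, Theorem 10, applies to any directed graph for which $PC_p(G)$ is integral for all $p$. It says that (1)–(7) then defines an integral polytope with a regular unimodular triangulation. So does (2)–(7) if $PC(G)$ is integral too. The hypothesis is plainly necessary for this conclusion to hold for all $p$. It is supplied by Theorem 1, which we do not reprove, and by the results of [5, 6] for the classes found there.

Our second result assumes no linear description. Let $B(G)$ be the bipartite graph with two nodes $v^-,v^+$ and an edge $v^-v^+$ for each non-pendent node $v$, and an edge $u^+v^-$ for each arc $(u,v)$ with $v$ non-pendent. Call $G$ *$K_4$-balanced* if no subdivision of $K_4$ in $B(G)$ contains a cycle of length 2 modulo 4. This class contains the restricted Y-graphs and every $G$ for which $B(G)$ is series-parallel. Theorem 15 gives a regular unimodular triangulation of $UFLP(G)$ for all these graphs.

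The closest results of this kind are the following. An integral polytope defined by integer inequalities with slack 0 or 1 at each vertex has a regular unimodular triangulation [11]. This covers the case with no quotas in which (6) is redundant, but the slacks of (6) and (7) are unbounded. Benchetrit [8] proved the integer decomposition property for stable set polytopes of h-perfect line graphs. For restricted Y-graphs without quotas, that weaker property can be deduced from his theorem, Theorem 1 and de Werra's equitable colourings [19]. For series-parallel graphs it is due to Seymour [15] for matchings and to Kilakos and Marcotte [12] for stable sets.

Section 2 collects polyhedral tools. Section 3 treats the p-median polytope, and Section 4 the $K_4$-balanced graphs. Section 5 gives two examples that show the limits of the results.

## 2. Some facts about triangulations

A *weighting* of a finite set $\Omega$ is a map $\lambda:\Omega\to\mathbb R_+$. We write $\lambda[f]=\sum_\xi\lambda(\xi)f(\xi)$. For $\Omega\subset\mathbb Z^d$, $b\in\mathbb Z^d$ and an integer $k\ge1$, let $\Lambda(b,k)$ be the set of weightings with total weight $k$ and $\sum_\xi\lambda(\xi)\xi=b$. We call them the *decompositions* of $(b,k)$.

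A *rule* is a sequence $f_1,\dots,f_m$ of real functions on $\Omega$. To apply it to a nonempty polytope of weightings, maximize $\lambda[f_1]$, then $\lambda[f_2]$ among the maximizers, and so on. The rule *settles* the polytope if exactly one weighting remains and it is integer. A *listing* is a rule consisting of the indicator functions of all points of $\Omega$, in some order.

The first lemma is a form of the correspondence between linear programs and regular triangulations; see [17, Chapter 8].

**Lemma 2.** *If one rule settles every nonempty $\Lambda(b,k)$, then $\operatorname{conv}\Omega$ has a regular unimodular triangulation.*

*Proof.* The edges of every $\Lambda(b,k)$ are parallel to circuits of the matrix with columns $(\xi,1)$, so only finitely many directions occur. Hence, for one small $\varepsilon>0$, the weighting selected by the rule is always the unique maximizer of $\lambda[\omega]$, where $\omega=\sum_i\varepsilon^if_i$.

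Take the regular subdivision with heights $\omega$. A decomposition maximizes $\lambda[\omega]$ exactly when its support lies in a cell. If a cell were affinely dependent, the all-ones weighting on it could be perturbed, against uniqueness. So the cells are simplices. Now write an integer point as an affine combination of a cell, and add a large integer to all coefficients. The result is the maximizer for some integer $(b,k)$, so the coefficients were integers. ∎

The next lemma extends the slack criterion of [11] by allowing one exception.

**Lemma 3.** *Suppose that $\operatorname{conv}\Omega$ is defined by integer inequalities, all of which, with at most one exception, have slack 0 or 1 on $\Omega$. Take a listing in which the points tight for the exceptional inequality come first. It settles every nonempty $\Lambda(b,k)$.*

*Proof.* Let $\lambda$ be the lexicographically largest decomposition. Suppose that $\lambda(\xi)>0$ and that the weights of the points before $\xi$ are integers. Subtracting these points with their weights leaves an integer pair $(b',k')$. No decomposition of this pair uses a point before $\xi$. So the smallest face $F$ containing $b'/k'$ contains $\xi$ and no earlier point.

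If the exceptional inequality is not tight at $\xi$, then it is strict on all of $F$, and by convexity it can be dropped from the description of $F$. Thus, in either case, $F$ is described by equations and by integer inequalities with slack 0 or 1 at $\xi$. Now $\lambda(\xi)$ is the largest $\theta\le k'$ with $b'-\theta\xi\in(k'-\theta)F$. Only the inequalities with slack 1 at $\xi$ restrict $\theta$, and each gives an integer bound. ∎

We shall glue weightings along a tree, as is done for toric fiber products [18]. Let each node $t$ of a tree carry a finite set $\Omega_t$. For each edge $tt'$, let $\Omega_t$ and $\Omega_{t'}$ be mapped to a common set, the *interface*. A tuple $(\xi_t)$ is *compatible* if its entries agree on each interface. Weightings $\mu_t$ of the sets $\Omega_t$ are *consistent* if they induce the same weighting on each interface.

**Lemma 4.** *Consistent weightings $\mu_t$ are the marginals of a weighting of the compatible tuples. If they are integer, then any listing settles the set of weightings with these marginals.*

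*Proof.* If the $\mu_t$ are nonzero, start at a root and choose a compatible tuple inside their supports. Subtract $\theta=\min_t\mu_t(\xi_t)$ at each of its entries. This preserves consistency and shrinks a support, so induction gives the first assertion. It follows that the largest weight any compatible tuple can receive is $\min_t\mu_t(\xi_t)$. Subtracting these values in the order of the listing gives the second assertion. ∎

## 3. Triangulation of $pMP(G)$ when $PC_p(G)$ is integral for all $p$

We eliminate $y$ by (2) and use the usual stable set formulation; see [1]. The *conflict graph* $X$ has vertex set $A$. Two arcs are adjacent if they have the same tail, or if the head of one is the tail of the other. Then $UFLP(G)$ becomes the stable set polytope $\mathrm{STAB}(X)$, and (1) becomes $x(A)=|V|-p$. Constraints (3)–(5), and (6) for triangles, become nonnegativity and clique inequalities. A *hole* is an induced cycle of length at least four, and a *claw* is an induced $K_{1,3}$.

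For $S\subseteq A$, let $K_S$ be the set of vertices of $S$ with a neighbor outside $S$. Call $S$ a *branch* if $K_S\cup K_{A\setminus S}$ is a clique, possibly empty. We need two observations.

- **(B1)** A hole lies inside or outside any given branch. Indeed, it meets a clique in at most two vertices, so at most one of its edges could leave the branch.
- **(B2)** If $T\subseteq S$ are branches and $K_S$ meets $T$, then $(K_T\cup K_{A\setminus T})\cap S\subseteq K_S$, because this clique contains a vertex outside $S$. In particular $K_S\cap T=K_T$.

In the next two lemmas, $X$ is claw-free and $\mathcal L$ is a laminar family of nonempty branches containing $A$. The *children* of $S\in\mathcal L$ are the maximal members properly contained in $S$. Removing them from $S$ leaves the *piece* $S^\circ$. Put $\mathcal F=\{S,\ S\setminus K_S: S\in\mathcal L\}$.

For $\mathcal L=\{A\}$, the following lemma is the classical exchange argument for claw-free graphs [9, 19].

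**Lemma 5.** *For any stable sets $I,J$ there are stable sets $I',J'$ with $\chi^{I'}+\chi^{J'}=\chi^I+\chi^J$ such that $|I'\cap F|$ and $|J'\cap F|$ differ by at most one for every $F\in\mathcal F$.*

*Proof.* The graph $D=X[I\triangle J]$ consists of paths and even holes. A clique contains at most two of its vertices. If $K_S$ contains zero or two vertices of $D$, then no edge of $D$ leaves $S$. If it contains exactly one, call it $a_S$. Then at most one edge of $D$ leaves $S$, and it does so at $a_S$. Also $a_S$ has at most one neighbor in $D$ inside $S$, since two of them and a neighbor of $a_S$ outside $S$ would give a claw. By (B1), $a_S$ is on no hole of $D$.

Let $M$ be the union of the path components of $D$, and let $M[S]$ be its subgraph induced on the vertices in $S$. We process $\mathcal L$ from smaller to larger sets. At $S$, we add auxiliary edges inside $S$ so that $M$ remains a union of disjoint paths and $M[S]$, if nonempty, becomes one path. We make $a_S$ an end of this path when $a_S$ exists.

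To see that this can be done, note that no earlier auxiliary edge leaves $S$. So it suffices that $a_S$ has degree at most one in the current $M[S]$, for then we can concatenate the paths of $M[S]$, starting at $a_S$. If $a_S\in S^\circ$, it meets no auxiliary edge, and the degree bound was shown above. If $a_S$ lies in a child $T$, then (B2) shows that $a_S=a_T$ and that it has no neighbor in $M[S\setminus T]$. It is an end of $M[T]$, so the bound holds again.

At the end $M$ is one path or is empty. Color it, and each hole of $D$, alternately. Adding $I\cap J$ to the two color classes gives stable sets $I',J'$. Both $M[S]$ and $M[S]-a_S$ are subpaths, and two vertices of $D$ in $K_S$ receive different colors. The assertion follows. ∎

**Lemma 6.** *Let $R$ be obtained from $\mathrm{STAB}(X)$ by imposing integer bounds on $x(S)$ for $S\in\mathcal L$. Suppose that $R$ is defined by these bounds, nonnegativity, clique inequalities, and the inequalities $x(H)\le(|H|-1)/2$ for a family of odd holes with at most one member in each piece. Then $R$ is integral and has a regular unimodular triangulation.*

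*Proof.* Let $\Omega$ be the set of integer points of $R$, and let $b\in kR$ be integer. Define

$$Q=\{x\in\mathrm{STAB}(X):\ \lfloor b(F)/k\rfloor\le x(F)\le\lceil b(F)/k\rceil\ \ \forall F\in\mathcal F\}\subseteq R,$$

and let $\Omega_Q=\Omega\cap Q$. Then $Q$ is defined by the displayed bounds, nonnegativity, the maximal cliques and the given holes.

*Step 1: reduction to $Q$.* Put $\Phi(I)=\sum_{F\in\mathcal F}|I\cap F|^2$. Write a point of $Q$ as a convex combination of stable sets with the least average of $\Phi$. Two sets in the combination cannot differ by two or more on some $F$, since Lemma 5 would lower the average. So all of them lie in $Q$. Hence $Q$ is integral, and so is $R$, because $b/k$ is an arbitrary rational point of $R$.

On $\Omega_Q$ the function $\Phi$ agrees with an affine function. Therefore maximizing $\lambda[-\Phi]$ over $\Lambda(b,k)$ leaves exactly the decompositions supported on $\Omega_Q$.

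*Step 2: local coordinates.* Put $\rho_S(x)=(x(S),x(K_S))$. Let $\pi_S(x)$ consist of the restriction of $x$ to $S^\circ$ and the pairs $\rho_T(x)$ for the children $T$ of $S$. By (B2), $\rho_S$ is an integer linear function of $\pi_S$. We use $\rho_T$ as the interface between $T$ and its parent.

Every constraint of $Q$ is an integer inequality in a single $\pi_S$. For holes this is (B1). For a maximal clique $K$, take the smallest $S$ containing it. If a child $T$ meets $K$, then $K\subseteq K_T\cup K_{A\setminus T}$, and maximality gives $K\cap T=K_T$. The other constraints are immediate.

Any compatible tuple of local vectors equals $(\pi_S(x))_S$, where $x$ is read off from the pieces. It follows that $\Omega_Q$ is the set of compatible tuples from the sets $\pi_S(\Omega_Q)$.

*Step 3: the local polytopes.* On $\Omega_Q$, the pair $(x(S),x(S\setminus K_S))$ is a corner of a fixed unit square. Not all four corners occur, since $x(K_S)\in\{0,1\}$. So $\rho_S(Q)$ is a face of a unimodular triangle. It is defined by integer inequalities with slack 0 or 1, and its integer points are affinely independent.

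We claim that $\pi_S(Q)$ is defined by the constraints of $Q$ belonging to $S$, together with $\rho_T\in\rho_T(Q)$ for $T=S$ and for the children $T$ of $S$. Let $\xi$ satisfy these conditions. For each such $T$, choose $x^T\in Q$ with the same value of $\rho_T$ as $\xi$. Take $\xi$ at $S$, the local vectors of $x^T$ at the members contained in a child $T$, and those of $x^S$ at all other members. This tuple is compatible and satisfies all constraints of $Q$, which proves the claim. Thus $\pi_S(\Omega_Q)$ satisfies the hypothesis of Lemma 3. The only possible exception is the inequality of the hole in $S^\circ$.

*Step 4: the rule.* Begin with $-\Phi$. Then, for each $S$, use a listing of $\pi_S(\Omega)$, composed with $\pi_S$, in which the points tight for the hole in $S^\circ$ come first. Finish with a listing of $\Omega$. This rule does not depend on $(b,k)$.

Any decompositions of the pairs $(\pi_S(b),k)$ over the sets $\pi_S(\Omega_Q)$ are consistent, by affine independence on the interfaces. So by Lemma 4, after the first function the marginals range independently over all these decompositions. By Lemma 3, the middle part of the rule fixes them at integer values. By Lemma 4, the last part leaves one integer weighting. Lemma 2 completes the proof. ∎

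In the next three lemmas we assume that $PC_p(G)$ is integral for every integer $p$. Our aim is to place the odd cycles in different pieces. Call $Z\subseteq A$ *clean* if every point of $PC(G)$ whose $x$-support lies in $Z$ belongs to $\mathrm{STAB}(X)$.

**Lemma 7.** *The graph $X$ is claw-free. If some arc outside $Z$ has no neighbor in $Z$, then $Z$ is clean. Every odd hole in a clean set is the arc set of a directed cycle.*

*Proof.* The vector with value $1/2$ on a claw and zero elsewhere is in $\mathrm{STAB}(X)$ and has sum 2. It is not a convex combination of stable sets of size 2, against the hypothesis.

Next let $x\in PC(G)$ be supported on $Z$, and let $a\notin Z$ have no neighbor in $Z$. Raise $x(a)$ within $[0,1]$ until $x(A)$ is an integer. The clique inequalities among (3)–(6) still hold. On an odd directed cycle of length $m$ through $a$, the two neighbors of $a$ have value zero, and the other $m-3$ arcs form adjacent pairs. So (6) holds too. The new point lies in some $PC_p(G)$, hence in $\mathrm{STAB}(X)$, and therefore so does $x$.

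Finally, for an odd hole $H$ the vector $\frac12\chi^H$ is not in $\mathrm{STAB}(X)$. It lies in $PC(G)$ unless $H$ is the arc set of a directed cycle. ∎

A *long cycle* is a directed cycle $C$ of odd length at least five. Its arcs form a hole. Let $A[C]$ be the set of all arcs with both ends on $C$. This set is connected in $X$.

**Lemma 8.** *No arc enters the node set of a long cycle $C$ from outside. If $A[C]$ is clean, then no other long cycle shares a node with $C$.*

*Proof.* Number the nodes of $C$ modulo $m$, and put $f_i=(i,i+1)$. Let $(s,i)\ne f_{i-1}$ be an arc. The arcs $f_{i-1}$, $f_{i+1}$ and $(s,i)$ are neighbors of $f_i$, and the first is adjacent to neither of the others. Since there is no claw, $s\in\{i+1,i+2\}$. This proves the first assertion. It follows that two long cycles with a common node have the same node set.

Let $A[C]$ be clean. An arc $(i+2,i)$ could replace $f_{i+1}$ and give an odd hole that is not a directed cycle, against Lemma 7. So a second long cycle on these nodes consists of all the arcs $g_i=(i+1,i)$. The neighbors of $g_i$ in $A[C]$ are $f_i,f_{i+1},g_{i-1},g_{i+1}$.

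If $m\ge7$, replace $f_1$ by $g_0,g_1$ and $f_4$ by $g_3,g_4$. This gives a hole of length $m+2$ that is not a directed cycle. If $m=5$, the vector with value $1/3$ on the ten arcs lies in $PC(G)$, while a stable set contains at most three of them. Both cases contradict cleanness. ∎

In particular, an arc whose tail is off $C$ has no neighbor in $A[C]$.

**Lemma 9.** *Let $C,C'$ be node-disjoint long cycles. The component $D$ of $X-A[C]$ that contains $A[C']$ is a branch.*

*Proof.* Suppose first that $D$ contains arcs with different tails on $C$. Let $P$ be a shortest path in $D$ between two such arcs, and let $v,v'$ be their tails. Then $P$ is induced, its ends are nonadjacent, and its inner vertices have their tails off $C$.

We arrange that some arc $c$ of $C'$ is outside $P$ and has no neighbor in $P$. This is already so if no arc of $P$ has its tail on $C'$. Otherwise let $a,a'$ be the first and last such arcs, with tails $w,w'$. Each has a neighbor on $P$ whose tail is off $C'$, so neither belongs to $A[C']$.

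- If $w=w'$, then $a,a'$ are equal or consecutive on $P$. Take for $c$ any arc of $C'$ not incident with $w$.
- If $w\ne w'$, then $a,a'$ are nonadjacent. Replace the part of $P$ between them by the arcs of the shorter path of $C'$ between $w$ and $w'$. The new path is again induced. The longer path of $C'$ has at least three arcs. Take for $c$ one of them that is incident with neither $w$ nor $w'$.

Each of the two paths of $C$ between $v$ and $v'$ closes $P$ into a hole, and one of these holes is odd. It is not a directed cycle, since it has an arc leaving $V(C)$ and no arc enters $V(C)$. It contains no neighbor of $c$. This contradicts Lemma 7.

If no arc of $D$ has its tail on $C$, then $D$ is a component of $X$ and we are done. Otherwise all such arcs have one tail $v$. Since $D$ is connected, it contains arcs $(v,s)$ and $(s,r)$ with $s$ off $C$. Two arcs entering $v$ would form with $(s,r)$ a claw centered at $(v,s)$. So only one arc enters $v$. Together with $\delta^+(v)$, it forms a clique that contains both ends of every edge leaving $D$. ∎

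We can now prove the main result.

**Theorem 10.** *Let $G$ be a directed graph such that $PC_p(G)$ is integral for every integer $p$. Let integer quotas be given on a laminar family of regions, possibly empty. Then, for every integer $p$, the polytope (1)–(7) is integral and has a regular unimodular triangulation. If $PC(G)$ is also integral, the same holds for the polytope (2)–(7).*

*Proof.* Let $R$ be the polytope in question. We may assume that $R$ and $A$ are nonempty. For a region $W$, let $S_W$ be the set of arcs with tail in $W$. An edge of $X$ can leave $S_W$ only inside the clique $\{(u,v)\}\cup\delta^+(v)$, where $(u,v)$ is the one arc allowed in the definition of a region. So $S_W$ is a branch, and $y(W)=|W|-x(S_W)$.

Let $\mathcal L$ consist of $A$ and the nonempty sets $S_W$. By hypothesis, $R$ is obtained from $\mathrm{STAB}(X)$ by integer bounds on the members of $\mathcal L$. It is defined by these bounds, nonnegativity, clique inequalities, and (6) for the long cycles. By Lemma 7, $X$ is claw-free.

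*Case 1. Equation (1) is imposed, and some long cycle contains the tails of all arcs.*

By Lemma 8, all long cycles then have the same node set, say of size $m$. Summing $x(u,v)+x(\delta^+(v))\le1$ along such a cycle $C$ gives $x(A(C))+x(A)\le m$. Since $x(A)$ is an integer,

$$x(A(C))\le\min\{x(A),\,m-x(A)\}\le(m-1)/2.$$

So no hole inequality is needed, and Lemma 6 applies.

*Case 2. Otherwise.*

For every long cycle $C$ the set $A[C]$ is clean, by Lemma 7 or by the integrality of $PC(G)$. By Lemma 8, the long cycles are pairwise node-disjoint. A region cannot split the nodes of a directed cycle, so each $A[C]$ lies in one piece. We enlarge $\mathcal L$, keeping this property, until no piece contains two of these sets.

Suppose that $A[C],A[C']\subseteq S^\circ$, and let $D$ be the branch given by Lemma 9. Let $\mathcal T$ consist of the children of $S$ and the set $A\setminus S$. These are disjoint branches that avoid $A[C]\cup A[C']$. Let $Z$ be the union of $D$ and the members of $\mathcal T$ that meet $D$.

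If $T\in\mathcal T$ meets $D$, then $D$ meets $K_T$, because $D$ is connected and is not contained in $T$. The component of $X[T]$ containing the clique $K_T$ therefore lies in $D$. The other components of $X[T]$ are components of $X$. Hence $Z$ is the union of $D$ and some components of $X$, and so it is a branch.

The set $Z$ contains $A[C']$ and avoids $A[C]$. It splits no member of $\mathcal T$. Being a union of components of $X-A[C]$, it splits no set $A[C'']$ with $C''$ a long cycle. One of the branches $Z$ and $A\setminus Z$ is contained in $S$. Add it to $\mathcal L$ with vacuous bounds. The family stays laminar, and $C,C'$ now lie in different pieces. After finitely many such steps, Lemma 6 applies. ∎

**Corollary 11.** *For any directed graph $G$, the following are equivalent:*

(i) *$PC_p(G)$ is integral for all $p$;*

(ii) *$PC_p(G)$ has the integer decomposition property for all $p$;*

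(iii) *$PC_p(G)$ has a regular unimodular triangulation for all $p$.*

*For a restricted Y-graph, both conclusions of Theorem 10 hold.*

*Proof.* The implications (iii)⇒(ii)⇒(i) hold for all rational polytopes. The rest follows from Theorems 10 and 1. ∎

## 4. $K_4$-balanced graphs

We use series and parallel reductions, recording for each reduced edge how often its two ends are used together. Related reductions for weighted colourings appear in [12]. The induction requires a more general model.

A *network* is a loopless multigraph in which each node is a *facility* or a *client*, and each edge has a *label* $\{+\}$, $\{-\}$ or $\{+,-\}$. A *state* assigns a bit to each end of each edge. The bits at a facility must be equal, and at most one bit at a client may be 1. Let $z_e$ be the product of the two bits of $e$.

A *prescription* for a weighting $\lambda$ of the states consists of the following integers:

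- the total weight $k\ge1$, and the total $\lambda[s]$ of each bit $s$;
- a lower bound on $\lambda[z_e]$ for each edge whose label contains $+$;
- an upper bound on $\lambda[z_e]$ for each edge whose label contains $-$.

The network is *tame* if one rule settles the set of weightings of every feasible prescription. If the bits of $e$ have totals $b,b'$, then $\lambda[z_e]$ lies in the *natural range* $[(b+b'-k)^+,\min(b,b')]$, where $t^+=\max(t,0)$. Its value determines the joint weighting of the two bits.

Once a sign has been chosen from each label, the *sign of a cycle* is the product of its edge signs and a factor $-1$ for each of its clients. A network is *admissible* if, for all such choices, every cycle contained in a subdivision of $K_4$ is positive.

Each of the following operations replaces two edges $e_1,e_2$ by one edge $e$.

- A *parallel reduction* merges two parallel edges and takes the union of their labels.
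- A *series reduction* suppresses a node of degree two with distinct neighbors. The new label consists of the products of a sign of $e_1$ and a sign of $e_2$, negated if the node is a client.

Both preserve admissibility, since a signed subdivision of $K_4$ lifts to one with the same cycle signs.

**Lemma 12.** *If a reduction turns $N$ into a tame network $N'$, then $N$ is tame.*

*Proof.* A client of degree two can be replaced by two facilities joined by an edge with label $\{-\}$ and upper bound zero. So for series reductions we need only consider facilities.

In a series reduction, the bits of $e$ are the outer bits of $e_1,e_2$. In a parallel reduction, the bit of $e$ is the common bit at a facility, and the sum of the two bits at a client. A state of $N$ is then a compatible pair, formed by a state of $N'$ and a *local* state of $e_1,e_2$. The interface is the pair of bits of $e$.

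Fix a feasible prescription, and consider the local weightings that obey it. We shall prove three properties.

(a) Their values of $\lambda[z_e]$ form an interval with integer ends.

(b) This interval contains the top of the natural range if $e$ has label $\{+\}$, and the bottom if $e$ has label $\{-\}$.

(c) Those with a given integer value of $\lambda[z_e]$ form an integral polytope.

These properties suffice. By (a), (b) and Lemma 4, the possible marginals on $N'$ are exactly the weightings of a prescription for $N'$. The rule of $N'$ selects an integer one. By (c), a listing of the local states then selects an integer local marginal. By Lemma 4, a listing of the states of $N$ finishes the rule.

*Parallel reduction.* A local weighting is a table $(n_{ij})$. Its rows and columns correspond to the possible bits at the two end nodes, with index 0 when both bits vanish. The row and column sums are prescribed. The totals of $z_{e_1}$ and $z_{e_2}$ are single entries outside row 0 and column 0, and $\lambda[z_e]=n_{00}+b+b'-k$. This is a transportation problem with integer bounds, which gives (a) and (c).

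If $\lambda[z_e]$ is above the bottom of its natural range, then $n_{00}>0$ and $n_{ij}>0$ for some $i,j\ne0$. Moving weight from these two entries to $n_{i0}$ and $n_{0j}$ lowers $\lambda[z_e]$ and violates no upper bound. If $\lambda[z_e]$ is below the top, the reverse move is possible for some $i,j\ne0$, and it violates no lower bound. This gives (b).

*Series reduction.* There are three bits $s_1,s_2,s_3$, with totals $b_1,b_2,b_3$. Put $t_{ij}=\lambda[s_is_j]$. The values $t_{12}$ and $t_{23}$ range independently over intervals with integer ends. Treating $s_2=1$ and $s_2=0$ separately, we see that, given these values, $t_{13}$ ranges from

$$(t_{12}+t_{23}-b_2)^+ + (b_1+b_2+b_3-k-t_{12}-t_{23})^+$$

to

$$b_1-(t_{12}-t_{23})^+-(b_1-b_3-t_{12}+t_{23})^+ .$$

The first expression depends only on $t_{12}+t_{23}$, and the second only on $t_{12}-t_{23}$. Both are piecewise linear, with integer breakpoints and integer values at integers. This gives (a).

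For (b), represent the weight by the interval $[0,k]$, and let $s_2=1$ on an initial segment. Let each of $s_1,s_3$ equal 1 on an initial segment if its edge has label $\{+\}$, and on a final segment if it has label $\{-\}$. Then $t_{12}$ and $t_{23}$ are at the unconstrained ends of their natural ranges, so the bounds hold. The value $t_{13}$ is at the top of its range if the labels agree, and at the bottom otherwise.

For (c), an integer $t_{13}$ fixes the weight $n_{ij}$ of $(s_1,s_3)=(i,j)$ at an integer. Let $m_{ij}\in[0,n_{ij}]$ be the part of it with $s_2=1$. The remaining constraints are integer bounds on $m_{10}+m_{11}$, on $m_{11}+m_{01}$, and on the sum of all four variables. Their matrix has consecutive ones, so it is totally unimodular. ∎

**Lemma 13.** *Let $N$ be an admissible network that is simple and 2-connected, with minimum degree at least three. Then every label is a single sign and every cycle is positive.*

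*Proof.* We use two standard facts on series-parallel graphs; see [10].

- A simple graph with at least four nodes and no subdivision of $K_4$ has two nonadjacent nodes of degree at most two.
- In a 2-connected graph containing a subdivision of $K_4$, every edge lies in such a subdivision.

So every edge of $N$ lies in a subdivision of $K_4$, and admissibility forces its label to be a single sign.

Let $Z$ be a cycle that lies in no subdivision of $K_4$. A *bridge* of $Z$ is a chord, or a component of $N-V(Z)$ together with its edges to $Z$. Every bridge has exactly two attachments, and no two bridges have interlacing attachments. Hence, adding to $Z$ one chord for each nonconsecutive pair of attachments of a bridge gives an outerplanar graph. This graph is a triangle or has two nonadjacent nodes of degree two. Every node of $Z$ is an attachment. So there are distinct edges $e_1,e_2$ of $Z$ and bridges $D_1,D_2$ such that $D_i$ is attached at the ends of $e_i$.

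The graph $D_i+e_i$ is simple and 2-connected. It has at least four nodes, and only the ends of $e_i$ can have degree two. So it contains a subdivision $T_i$ of $K_4$ through $e_i$. Let $P_i$ be a path in $T_i-e_i$ between the ends of $e_i$.

In $Z$, replace $e_1$ by $P_1$, or $e_2$ by $P_2$, or both. Each of the three cycles lies in a subdivision of $K_4$: if it contains $P_i$, substitute the rest of the cycle for $e_i$ in $T_i$. So all three are positive. The product of their signs is the sign of $Z$. ∎

**Lemma 14.** *Every admissible network is tame.*

*Proof.* We discard isolated nodes and use induction on the number of edges. With no edge there is nothing to prove, and with one edge $e$ we maximize $\lambda[z_e]$.

Suppose that $N$ is the union of two networks with fewer edges and at most one common node. Apply their rules in turn, then a listing, and use Lemma 4. At a common facility, the interface is its bit. At a common client, insert between the two networks the set $\{(0,0),(1,0),(0,1)\}$, which records the sum of the client's bits on each side. The prescription fixes an integer weighting on this set.

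By Lemma 12, we may now assume that $N$ satisfies the hypotheses of Lemma 13. Let $\sigma_e$ be the sign of $e$. The rule is $\sum_e\sigma_ez_e$, followed by a listing.

Fix a feasible prescription, with vector of bit totals $b$. Take one variable in $[0,1]$ for each facility and one for each edge end at a client. At each client, require that the sum be at most one. For each edge with bits $s,s'$, impose one more inequality, chosen so that $b/k$ satisfies it:

$$s\le s'\ \text{ or }\ s\ge s'\quad\text{if }\sigma_e=+,\qquad\qquad s+s'\le1\ \text{ or }\ s+s'\ge1\quad\text{if }\sigma_e=-.$$

The row-column incidence graph of the client and edge inequalities is a subdivision of $N$. Along a cycle, a client or a negative edge contributes $\pm2$ to the sum of the entries, and a positive edge contributes 0. All cycles are positive, so each of these sums is divisible by four. By Camion's criterion [13, Theorem 19.3], a $0,\pm1$ matrix is totally unimodular if every square submatrix with even row and column sums has entry sum divisible by four. The support of such a submatrix splits into cycles, so the criterion applies.

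Our system therefore defines an integral polytope $Q$ containing $b/k$, and all slacks at its integer points are 0 or 1. A weighting with the prescribed totals is supported on $Q$ exactly when each $\sigma_e\lambda[z_e]$ is as large as the natural range permits. Such weightings exist, and they obey the prescribed bounds. Hence the first function of the rule leaves exactly the decompositions of $(b,k)$ in $Q$. Lemma 3 finishes the proof. ∎

**Theorem 15.** *If $G$ is $K_4$-balanced, then $UFLP(G)$ has a regular unimodular triangulation.*

*Proof.* In $B(G)$, make each $v^-$ a facility and each $v^+$ a client. For every arc $(u,w)$ with $w$ pendent, add an edge from $u^+$ to a new facility. Give every edge the label $\{-\}$ and the upper bound zero. A cycle of length $2r$ has sign $(-1)^r$. So this network is admissible, and it is tame by Lemma 14.

Encode a solution $(x,y)$ as a state. The bit at $v^-$ is $1-y(v)$, and the bits at the new facilities are zero. At $u^+$, the bit is $y(u)$ on the edge $u^+u^-$, and $x(a)$ on the edge of an arc $a$.

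An integer point of $k\cdot UFLP(G)$ gives a feasible prescription in this way. The totals at a client sum to $k$, so every state in the support of a weighting has exactly one bit 1 there. The totals on an edge $v^-v^+$ also sum to $k$, and its two bits are never both 1, so they are complementary. Thus the states in the support encode solutions, and the weightings of the prescription are exactly the decompositions of the point. Now apply Lemma 2. ∎

**Remark 16.** Every restricted Y-graph is $K_4$-balanced. In a Y-graph, if two arcs enter a non-pendent node $v$, then $v^+$ is a leaf. So the cycles of $B(G)$ correspond to the Y-cycles, and those of length 2 modulo 4 to the odd ones. Also, the nodes of degree three of a subdivision of $K_4$ are all of the form $v^+$, so the paths between them have even length. If one of its cycles has length 2 modulo 4, then so has a second cycle that meets the first. In a restricted Y-graph both are directed. Then some node of a directed cycle has two entering arcs, which is impossible.

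The class is strictly larger. For instance, it contains the graph formed by one non-directed odd Y-cycle and arcs to pendent nodes, for which $PC(G)$ is not integral.

Two corollaries follow.

**Corollary 17.** *If $G$ is $K_4$-balanced and its conflict graph is claw-free, then $pMP(G)$ has the integer decomposition property for all $p$. This includes every $K_4$-balanced Y-graph.*

*Proof.* By Theorem 15, an integer point of $k\cdot pMP(G)$ is a sum of $k$ stable sets. Choose them with the least sum of squared sizes. By Lemma 5, their sizes differ by at most one. The average is the integer $|V|-p$, so all have that size. In a Y-graph, the neighbors of any arc are covered by two cliques, so there is no claw. ∎

The second corollary strengthens the theorem of Seymour [15] quoted in Section 1.

**Corollary 18.** *The matching polytope of a graph with no subdivision of $K_4$ has a regular unimodular triangulation.*

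*Proof.* Make every node a client and label every edge $\{+\}$. For an integer point $b$ of the $k$-th dilate, prescribe $b_e$ as the total of both bits of $e$ and as the lower bound on $\lambda[z_e]$. The two bits of each edge then agree in every state of the support, so these states are matchings. Apply Lemmas 14 and 2. ∎

## 5. Two examples

In Theorem 10, integrality for a single value of $p$ is not enough.

**Example 19.** Let $H$ be the complement of the line graph of the triangular prism. Laurent and Seymour showed that $H$ is not 3-colourable, although $\mathrm{STAB}(H)$ is defined by the nonnegativity, edge and odd cycle inequalities; see [14, p. 1207]. So the all-ones vector lies in $3\cdot\mathrm{STAB}(H)$ but is not a sum of three stable sets.

For each odd cycle of $H$, and for one closed walk $h,h',h,h'$ on each edge $hh'$, create a directed cycle on new copies of its nodes. Let $n$ be the total number of copies. If the copies of $h$ are $h_1,\dots,h_r$, add for each $i$ modulo $r$ four nodes $g_i,w_i,s_i,t_i$ and the arcs

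$$(g_i,w_i),\quad(s_i,h_i),\quad(s_i,g_i),\quad(t_i,g_i),\quad(t_i,h_{i+1}).$$

Call this graph $G$. From (2) and (3) we get

$$y(s_i)+y(h_i)+y(g_i)\ge1,\qquad y(t_i)+y(g_i)+y(h_{i+1})\ge1.$$

Summing all these inequalities and using $y(w_i)=1$ gives $y(V)\ge2n+\frac12\sum(y(s_i)+y(t_i))$.

Take $p=2n$. Then $y(s_i)=y(t_i)=0$, and all the displayed inequalities are tight. So $y(g_i)=1-y(h_i)$ has one value $\xi_h$ for all copies of $h$, and $\xi$ determines every variable. On the directed cycles, (3) and (6) become the edge and odd cycle inequalities of $H$. Thus $PC_p(G)$ and $\mathrm{STAB}(H)$ correspond under mutually inverse integer affine maps. Hence $PC_p(G)$ is integral but lacks the integer decomposition property.

Theorem 15 and Corollary 17 do not extend to all Y-graphs.

**Example 20.** Take a node for each vertex $u$ and each edge $e$ of the Petersen graph. Add an arc $(u,e)$ whenever $u\in e$, and an arc from each $e$ to a new pendent node. This is a Y-graph. Each perfect matching gives a solution with 20 centers, namely its five edges and the pendent nodes.

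The six perfect matchings cover each edge twice. So half the sum of these six solutions is an integer point of $3\cdot pMP(G)$ for $p=20$, with $y(u)=0$ and $x(u,e)=y(e)=1$. Writing it as a sum of three facility location solutions would give a 3-edge-colouring of the Petersen graph, which does not exist. So neither $pMP(G)$ nor $UFLP(G)$ has the integer decomposition property.

We leave open whether integrality of $PC(G)$ alone implies that $PC(G)$ has a unimodular triangulation.
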